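# Treewidth and the complexity of structured output learning with missing labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimization of a partial loss is consistent even if each training example carries a single label. We ask how many labels per example are needed when the learner must also run in polynomial time. For linear predictors on an arbitrary fixed factor graph and separable data we find two exact thresholds, assuming that learning with errors is hard. Efficient learning with a margin is possible if and only if the number of labels reaches the size of the largest factor. Efficient learning from a sample whose size is independent of the margin, and polynomial in the dimension and in the logarithm of the size of the label set, is possible if and only if the number of labels exceeds the treewidth. The lower bounds apply to all algorithms and all forms of the learned predictor. They are obtained by turning a bramble of the graph into a secret sharing scheme whose shares are computed by the linear predictor itself.

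**Keywords:** missing labels, structured output learning, treewidth, computational sample complexity

## 1. Introduction

This paper is about choosing which labels an annotator should be asked for. Antoniuk et al. (2015) showed that a structured predictor can be learned consistently by ignoring the loss at the missing labels, essentially provided that each local part is sometimes annotated. As an application they proposed to mark only the left landmarks in half of a set of face images, and only the right landmarks in the rest. Consistency does not depend on which labels are seen *together*. We show that computational complexity does, and we determine how many labels must be seen together.

We consider linear predictors with $d$ parameters and $k$ possible labels per part, whose score is a sum over the factors of a graph $G$. The data are separable with margin $\gamma$, and each example has $r$ annotated parts. Statistically, $\tilde O(d\log k)$ examples give constant error for every $r\ge1$ (Section 2). For polynomial time learners the situation is as follows, where $\omega$ is the size of the largest factor and $\mathrm{tw}(G)$ is the treewidth.

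| Labels per example | Examples needed in polynomial time |
|---|---|
| $r<\omega$ | no polynomial in $d,k,1/\gamma$ suffices |
| $\omega\le r\le \mathrm{tw}(G)$ | $O(1/\gamma^2)$ suffice, and $(k/\gamma)^{\Omega(1)}$ are necessary |
| $r>\mathrm{tw}(G)$ | $\mathrm{poly}(d,\log k)$ suffice for any margin |

The precise statement is in Section 3. Our main contribution is the pair of lower bounds in Section 4, which assume hardness of learning with errors (LWE). The algorithms are given in Section 5 and conclusions in Section 6. The graph is fixed, so inference takes polynomial time in all three rows. Treewidth therefore enters for a reason other than the cost of inference.

Practical methods for missing labels optimize non-convex objectives without a global guarantee (Fernandes and Brefeld, 2011; Lou and Hamprecht, 2012). The statistical side has been studied by Liu and Dietterich (2014) and Cabannes et al. (2020), and the information gained per label by Ning et al. (2019). Two computational results are closest to ours. First, Fotakis et al. (2021) simulate statistical query algorithms from coarse labels, provided that the coarsening preserves the distribution of the full label. This fails for every scheme that never annotates a whole example, because the uniform distributions on binary labellings of even and of odd parity agree on all proper subsets of parts. Their hardness result concerns Gaussian mean estimation. Second, Raghunathan et al. (2016) obtain a convex problem whenever the sufficient statistics have an unbiased estimate. Our $O(1/\gamma^2)$ bound is a routine combination of their idea with the perceptron of Collins (2002). Our lower bounds show that, for missing labels, their condition is necessary for *any* efficient method, and that it does not suffice to remove the margin. We know of no earlier lower bound of either kind.

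## 2. Setting

### 2.1. Linear predictors and full supervision

Let $\mathcal V$ be a set of $N$ local parts and $\mathcal Y$ a set of $k\ge2$ labels. Let $\mathcal F$ be a family of non-empty subsets of $\mathcal V$, called factors, whose union is $\mathcal V$. In the graph $G$, two parts are adjacent if they share a factor. Unless stated otherwise, $\mathcal V$ and $\mathcal F$ are fixed and constants may depend on them. The notation $\tilde O$ hides logarithms of its argument.

We identify an input $x$ with its table of feature vectors $\Psi_F(x,t_F)\in\mathbb Q^d$, for $F\in\mathcal F$ and $t_F\in\mathcal Y^F$, each of norm at most one. For $w\in\mathbb R^d$ let

$$f_w(x,t)=\sum_{F\in\mathcal F}\langle w,\Psi_F(x,t_F)\rangle,\qquad h_w(x)\in\operatorname*{Argmax}_{t\in\mathcal Y^{\mathcal V}}f_w(x,t),$$

with ties broken lexicographically. A distribution $p(x,y)$ has *margin* $\gamma\in(0,1]$ if there is $w^*$ with $\|w^*\|\le1$ such that almost surely

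$$f_{w^*}(x,y)\ge f_{w^*}(x,t)+\gamma\qquad\text{for all }t\ne y.$$

We evaluate a predictor by $\mathrm{err}(h)=\mathbb P(h(x)\neq y)$. Its Hamming risk lies between $\mathrm{err}(h)$ and $N\,\mathrm{err}(h)$.

We will use the following standard bound, derived in the appendix.

**Lemma 1** *Let $E_w$, $w\in\mathbb R^d$, be subsets of a countable domain. Suppose that for each point, its membership in $E_w$ is determined by the signs of at most $k^{2N}$ linear forms in $w$. Then there is*

$$m(\epsilon,\delta)=O\!\left(\frac{Nd\log k\,\log(2/\epsilon)+\log(2/\delta)}{\epsilon}\right)$$

*such that, with probability at least $1-\delta$ over $m(\epsilon,\delta)$ i.i.d. points, every $E_w$ containing none of them has probability at most $\epsilon$.*

With full supervision, a vector $w$ consistent with the sample can be found by linear programming. Thus $\tilde O(d\log k/\epsilon)$ examples and polynomial time suffice, whatever the margin.

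### 2.2. Learning with missing labels

An *annotation scheme* is a family $\mathcal S$ of subsets of $\mathcal V$, called masks, whose union is $\mathcal V$. A training example is $(x,S,y_S)$, where $(x,y)\sim p$ and $S$ is drawn uniformly from $\mathcal S$, independently of $(x,y)$. This is a special case of the annotation process of Antoniuk et al. (2015). Their lower bound on $p(y\mid x)$ is replaced here by separability.

**Definition 2** *A learner for $\mathcal S$ receives $d,k,\gamma,\epsilon$ and i.i.d. training examples. For every distribution with margin $\gamma$, it outputs with probability at least $2/3$ a predictor $h$, not necessarily linear, with $\mathrm{err}(h)\le\epsilon$. It is efficient if both learning and evaluation of $h$ take time polynomial in $d,k,1/\gamma,1/\epsilon$ and the bit length of the features.*

Without a time limit, all schemes are equally good up to constants in the following bound.

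**Proposition 3** *For every scheme, with probability at least $1-\delta$ over $m(\epsilon/|\mathcal S|,\delta)$ examples, each $w$ for which $h_w$ agrees with all annotated labels has $\mathrm{err}(h_w)\le\epsilon$.*

PROOF: Apply Lemma 1 to $E_w=\{(x,y,S):h_w(x)_S\ne y_S\}$. Every part belongs to a mask, so $\mathbb P(E_w)\ge\mathrm{err}(h_w)/|\mathcal S|$. ■

## 3. Annotation schemes and the two thresholds

A *tree decomposition* of $G$ is a tree whose nodes $i$ carry bags $X_i\subseteq\mathcal V$, such that each edge lies in a bag and the bags containing any given part form a non-empty subtree. Every clique, and hence every factor, then lies in a bag. The treewidth is the smallest possible value of $\max_i|X_i|-1$. In particular, $\omega=\max_F|F|\le\mathrm{tw}(G)+1$.

A *bramble* is a family of non-empty connected sets $B_1,\dots,B_J\subseteq\mathcal V$, any two of which intersect or are joined by an edge. Seymour and Thomas (1993) proved that $\mathrm{tw}(G)\ge r$ if and only if $G$ has a bramble such that no set of at most $r$ parts meets all its members.

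**Definition 4** *A scheme covers a set of parts if some mask contains that set. A bramble escapes a scheme if every mask is disjoint from at least one member of the bramble.*

The lower bounds use the usual decision form of LWE with polynomial modulus and a short secret.

**Assumption 5 (LWE)** *There are distributions $\chi_n$ on $\{-n,\dots,n\}$ such that the following holds for all polynomially bounded, efficiently computable $q(n)\ge2$ and $m(n)$. Draw $s\sim\chi_n^n$. No randomized polynomial time algorithm distinguishes, with non-negligible advantage, $m$ independent pairs*

$$(a,\ \langle s,a\rangle+e \bmod q),\qquad a\text{ uniform in }\mathbb Z_q^n,\quad e\sim\chi_n,$$

*from $m$ independent uniform elements of $\mathbb Z_q^n\times\mathbb Z_q$.*

For a truncated discrete Gaussian $\chi_n$, this follows from worst-case quantum hardness of approximating standard lattice problems within all polynomial factors (Regev, 2009; Applebaum et al., 2009; Brakerski et al., 2013; Peikert et al., 2017).

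**Theorem 6** *Let $1\le r\le N$, and let $\mathcal S_r$ consist of all sets of $r$ parts. There are constants $L$ and $\eta>0$, depending only on $G$, such that:*

1. *If $r>\mathrm{tw}(G)$, there is an efficient learner for $\mathcal S_r$ using $\tilde O((d\log k)^L/\epsilon)$ examples. Its running time is also independent of $\gamma$.*
2. *If $\omega\le r\le\mathrm{tw}(G)$, there is an efficient learner using $O(1/(\gamma^2\epsilon))$ examples. Under LWE, no efficient learner uses only $\mathrm{poly}(d)\,(k/\gamma)^\eta$ examples.*
3. *If $r<\omega$, then under LWE there is no efficient learner.*

*The negative statements hold for each fixed $\epsilon\in(0,1)$ and for every scheme whose masks have at most $r$ parts.*

PROOF: If $r>\mathrm{tw}(G)$, then $\mathcal S_r$ covers all bags of an optimal tree decomposition, and Theorem 13 applies. If $r\ge\omega$, it covers all factors, and Proposition 14 applies. If $r\le\mathrm{tw}(G)$, the theorem of Seymour and Thomas gives a bramble escaping every scheme with masks of size at most $r$. If $r<\omega$, such a scheme leaves a factor uncovered. The last two cases are those of Theorem 7. ■

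**Example application** For two masks $S_1,S_2$ the results give a dichotomy. If an edge joins $S_1\setminus S_2$ to $S_2\setminus S_1$, then a factor is uncovered and no efficient learner exists. This applies to the left/right annotation of faces on any connected landmark graph. If there is no such edge, the two masks form a tree decomposition, and $\tilde O((d\log k)^2/\epsilon)$ examples suffice. On a tree-shaped model it is therefore enough to split the tree at one landmark and to mark that landmark in every image.

## 4. Hardness of learning with missing labels

**Theorem 7** *Assume LWE and fix $\epsilon\in(0,1)$.*

*(a) If a scheme leaves some factor uncovered, it has no efficient learner.*

*(b) If a bramble with $J$ members escapes a scheme, then the scheme has no efficient learner using at most $\mathrm{poly}(d)\,(k/\gamma)^{1/(4J)}$ examples.*

We first outline the proof. A linear function of the input determines an integer $b$, which we split into $J$ shares by the Chinese remainder theorem. Share $j$ is written into the labels of all parts in $B_j$. Every mask misses a share, so an annotation reveals only a residue of $b$, and under LWE this residue looks random.

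The labelling must also maximize a score that decomposes over $G$. We use the negative squared distance between $b$ and a weighted sum of the shares. Connectedness of $B_j$ lets the edges enforce agreement among the copies of share $j$. Since $B_i$ and $B_j$ touch, the product of shares $i$ and $j$ can be evaluated at one part or on one edge.

Sharing by residues goes back to Asmuth and Bloom (1983), and local multiplication of replicated shares is used in secure computation (Maurer, 2006). Atserias et al. (2007) used brambles against local consistency algorithms. Reading a lattice problem as a periodic function of a hidden linear form is a familiar source of hardness in learning (Klivans and Sherstov, 2009; Gupte et al., 2022). Sample lower bounds for efficient learners originate with Decatur et al. (1997).

### 4.1. The hard distribution

In case (b), let $B_1,\dots,B_J$ be the given bramble. In case (a), let them be the singletons of the uncovered factor, which also form an escaping bramble. We have $J\ge2$ because the union of the masks is $\mathcal V$. Fix a part $v_j\in B_j$ for each $j$.

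Let $\kappa\ge3$ be an integer constant, chosen later, and put $P=n^\kappa$. Let $q_1<\dots<q_J$ be the smallest primes exceeding $P$. By Bertrand's postulate, $q_J\le2^JP$. Put

$$Q=\prod_jq_j,\qquad Q_j=Q/q_j,\qquad K=2n+1,\qquad\beta=2Jn^2/P,$$

and take $n$ large enough that $\beta<1/4$. The label set is $\mathcal Y=\prod_j\{0,\dots,q_j-1\}$, so $k=Q$. We write $t_{v,j}$ for coordinate $j$ of the label $t_v$. For $\sigma\in\mathcal Y$ define

$$\Lambda(\sigma)=\sum_jQ_j\sigma_j\in[0,JQ).$$

By the Chinese remainder theorem, $\sigma\mapsto\Lambda(\sigma)\bmod Q$ is a bijection from $\mathcal Y$ to $\mathbb Z_Q$.

Fix $s\in\{-n,\dots,n\}^n$. Draw independently $e\sim\chi_n$ and vectors $\xi_j$ uniform in $\{0,\dots,KQ_j-1\}^n$, and let $\xi=\xi_1+\dots+\xi_J$. Define integers $b,u$ by

$$\langle s,\xi\rangle+e=Kb+u,\qquad0\le u<K.\tag{1}$$

Since $Q_j\le Q/P$, we have

$$|b|\le n^2\sum_jQ_j+2\le\beta Q.\tag{2}$$

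The *shares* $\sigma\in\mathcal Y$ and the *carry* $c\in\{0,\dots,J\}$ are uniquely defined by

$$\Lambda(\sigma)=b+cQ.\tag{3}$$

In particular $Q_j\sigma_j\equiv b\pmod{q_j}$, so $\sigma_j$ and $b\bmod q_j$ determine each other. The true labelling is

$$y_{v,j}=\begin{cases}\sigma_j&\text{if }v\in B_j,\\0&\text{otherwise.}\end{cases}\tag{4}$$

The key lemma says that a linear predictor on $\mathcal F$ computes this labelling.

**Lemma 8** *There is a table $x$ of dimension $d=n+1$, with entries of $O(\log k)$ bits, such that for every $s$ the distribution of $(x,y)$ has margin $\gamma=\Theta(n^{-4}Q^{-2})$. The table is computable in time $\mathrm{poly}(n)$ from $(\xi,u)$ in case (a), and from $(\xi,u,c)$ in case (b).*

PROOF: Impose on a labelling $t$ the constraints $t_{v,j}=0$ for $v\notin B_j$, and $t_{v,j}=t_{v',j}$ for each edge $vv'$ inside $B_j$. Let $\mathrm{vio}(t)$ count the violated constraints, and put $\sigma(t)=(t_{v_1,1},\dots,t_{v_J,J})$. As each $B_j$ is connected, $\mathrm{vio}(t)=0$ and $\sigma(t)=\sigma$ together imply $t=y$.

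We construct integer valued functions $\lambda(t)$ and $D(t)\ge0$ with two properties:

- (P1) We have $\lambda(t)=b$ and $D(t)=0$ if and only if $t=y$.
- (P2) Both $\lambda$ and $\lambda^2+D$ are sums of $O(1)$ terms, each depending on the labels of one factor. The terms have size $O(Q)$ and $O(Q^2)$, respectively.

In case (a), let $\lambda(t)$ be the representative of $\Lambda(\sigma(t))$ modulo $Q$ in $(-Q/2,Q/2]$, and let $D=\mathrm{vio}$. Property (P1) follows from (2) and (3). Property (P2) holds because $\{v_1,\dots,v_J\}$ is a factor.

In case (b), choose for each ordered pair $(i,j)$ parts $v_{ij}\in B_i$ and $v'_{ij}\in B_j$ that are equal or adjacent. Define

$$M(t)=\sum_{i,j}Q_iQ_j\,t_{v_{ij},i}\,t_{v'_{ij},j},\qquad \lambda(t)=\Lambda(\sigma(t))-cQ,$$

$$D(t)=M(t)-\Lambda(\sigma(t))^2+(J^2Q^2+1)\,\mathrm{vio}(t).$$

If $\mathrm{vio}(t)=0$, then $M(t)=\Lambda(\sigma(t))^2$ and $D(t)=0$. Otherwise $D(t)\ge1$, since $M\ge0$ and $\Lambda<JQ$. Together with (3) this gives (P1). The function $\lambda$ is a constant plus terms depending on single parts. Moreover, in

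$$\lambda(t)^2+D(t)=M(t)-2cQ\,\Lambda(\sigma(t))+c^2Q^2+(J^2Q^2+1)\,\mathrm{vio}(t),$$

every term of the expanded right-hand side depends on at most one part or one edge. This gives (P2).

In both cases consider the vector

$$\Phi(t)=\big(2\lambda(t)\,\xi,\ \ -2u\lambda(t)-K(\lambda(t)^2+D(t))\big)\in\mathbb Z^{n+1}.$$

By (P2) it is a sum of factor vectors whose norms are bounded by a fixed integer $R=\Theta(n^2Q^2)$. These vectors divided by $R$ form the table $x$.

Let $\bar w=(s,1)$. By (1),

$$\langle\bar w,\Phi(t)\rangle=2\lambda(t)(Kb-e)-K(\lambda(t)^2+D(t)).$$

Writing $\Delta=\lambda(t)-b$, we obtain

$$\langle\bar w,\Phi(y)-\Phi(t)\rangle=K\Delta^2+2e\Delta+KD(t).\tag{5}$$

If $\Delta\ne0$, this is at least $|\Delta|(K-2n)\ge1$. If $\Delta=0$ and $t\ne y$, it is at least $K$ by (P1). Since $\|\bar w\|\le n^2$, the vector $w^*=\bar w/n^2$ attains the margin $\gamma=1/(n^2R)$. ■

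### 4.2. Simulation of the annotations

An LWE pair yields all shares but one, and we may choose which one is missing.

**Lemma 9** *There is a randomized polynomial time map which takes an index $j$ and a pair $(a,\alpha)\in\mathbb Z_{KQ}^n\times\mathbb Z_{KQ}$, and returns $(\xi,u,(\sigma_i)_{i\ne j})$ with the following properties.*

1. *If the pair is an LWE pair with secret $s$ and error $e$, then $(\xi,e)$ has the distribution of Section 4.1 for every $j$, and the returned $u$ and $\sigma_i$ are those defined by (1) and (3).*
2. *If the pair is uniform, then the $\sigma_i$, $i\ne j$, are uniform, mutually independent, and independent of $(\xi,u)$.*

PROOF: Draw $\xi_i$ for $i\ne j$ as in Section 4.1, and set $\xi_j=(a-\sum_{i\ne j}\xi_i)\bmod KQ_j$. Since $KQ_j$ divides $KQ$, the vector $\xi_j$ is uniform and independent of the other $\xi_i$ and of $e$. Let $\xi=\sum_i\xi_i$, and write

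$$\alpha\bmod KQ_j=Kb'+u,\qquad0\le u<K,\quad0\le b'<Q_j.$$

Return $\xi$, $u$, and $\sigma_i=b'Q_i^{-1}\bmod q_i$ for $i\ne j$.

For an LWE pair, $\xi\equiv a\pmod{KQ_j}$ implies $\langle s,\xi\rangle+e\equiv\alpha\pmod{KQ_j}$. Hence $u$ is the remainder in (1), and $b'\equiv b\pmod{Q_j}$. This proves the first claim. For a uniform pair, $(b',u)$ is uniform and independent of $\xi$, and the second claim follows from the Chinese remainder theorem. ■

In case (b) the input also contains the carry, which depends on the missing share. It can nevertheless be computed most of the time. Put $\theta_j=\sum_{i\ne j}\sigma_i/q_i$, and call $\theta_j$ *ambiguous* if its distance from $\mathbb Z$ is at most $\beta$.

**Lemma 10** *If (2) and (3) hold and $\theta_j$ is not ambiguous, then $c=\lceil\theta_j\rceil$. If the $\sigma_i$, $i\ne j$, are independent and uniform, then $\theta_j$ is ambiguous with probability at most $3\beta$.*

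PROOF: Dividing (3) by $Q$ gives

$$c-\theta_j=\sigma_j/q_j-b/Q\in[-\beta,1+\beta].$$

If $\theta_j$ is not ambiguous, this number is at distance more than $\beta$ from $\mathbb Z$. It therefore lies in $(0,1)$, which proves the first claim.

For the second claim, condition on all the shares in $\theta_j$ except one, say $\sigma_i$. Then $\theta_j\bmod1$ is uniform on $q_i$ equally spaced points of the circle. The probability is at most $2\beta+1/q_i\le3\beta$. ■

We can now prove Theorem 7.

PROOF: Suppose that the learner exists. We first choose $\kappa$ and an upper bound $m$ on the number of examples it uses on the distributions of Lemma 8.

In case (a), take $\kappa=3$. Then $d,k,1/\gamma$ are polynomial in $n$, and we may take $m$ polynomial in $n$.

In case (b), suppose that the learner uses at most $d^\nu(k/\gamma)^{1/(4J)}$ examples for $d\ge2$, where $\nu$ is a positive integer. Take $\kappa=4\nu+16$. Since $k/\gamma=O(n^4P^{3J})$ and $J\ge2$, we may take $m=n^{\nu+1}P^{3/4}$ for large $n$. Then

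$$\beta(m+1)=O(n^{\nu+3}P^{-1/4})=O(1/n).\tag{6}$$

Given $m+1$ pairs modulo $KQ$, the distinguisher proceeds as follows.

1. For each of the first $m$ pairs, draw a mask $S$, choose $j$ with $B_j\cap S=\emptyset$, and apply Lemma 9. By (4), the returned shares determine $y_S$. For the last pair, apply Lemma 9 with $j=1$.
2. In case (b), accept at once if any of the $m+1$ values $\theta_j$ is ambiguous. Otherwise use $\lceil\theta_j\rceil$ as the carry.
3. Compute the tables of Lemma 8. Run the learner on the first $m$ examples to obtain $h$.
4. On the last input $x$, accept if and only if $h(x)_{v_2,2}=\sigma_2$.

If the learner or the predictor exceeds its time bound, the distinguisher rejects. Since $\kappa$ and $J$ are constants, both the modulus and the running time are polynomial in $n$.

Suppose that the pairs are LWE pairs, and condition on $s$. By Lemma 9, the values $(\xi,e)$ define i.i.d. examples from the distribution of Lemma 8, independent of the masks. By Lemma 10, either the distinguisher accepts in step 2, or it constructs exactly these examples. It therefore accepts with probability at least $\frac23(1-\epsilon)$.

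Suppose that the pairs are uniform. In case (b), step 2 accepts with probability at most $3\beta(m+1)$, which tends to zero by (6). To bound step 4, condition on the training examples, on the randomness of the learner and the predictor, and on $(\xi,u)$ of the last example. Its share $\sigma_2$ remains uniform. Its table can take at most $J$ values, because $\lceil\theta_1\rceil\in\{0,\dots,J-1\}$. Thus the prediction lies in a fixed set of at most $J$ values, and step 4 accepts with probability at most $J/P=o(1)$.

The advantage is at least $\frac23(1-\epsilon)-o(1)$, contradicting Assumption 5. ■

### 4.3. Consequences for the ramp loss and for binary labels

Let $\ell^p(y_S,t)$ count the parts of $S$ on which $t$ and $y$ differ. Antoniuk et al. (2015) proved calibration of the ramp loss

$$\max_t\big(\ell^p(y_S,t)+f_w(x,t)\big)-\max_tf_w(x,t).$$

**Corollary 11** *Assume LWE, and let all masks have at most $\mathrm{tw}(G)$ parts. No algorithm minimizes the empirical ramp loss on all samples with margin $\gamma$ in time polynomial in the input size and $1/\gamma$.*

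PROOF: The ramp loss vanishes at $w=Nw^*/\gamma$, and it is at least $\ell^p(y_S,h_w(x))$. A minimizer therefore agrees with all annotated labels. By Proposition 3 we would have an efficient learner using $O(d\log k)$ examples for $\epsilon=1/2$, contrary to Theorem 7(b). ■

A large label set is needed in our construction only because the graph is fixed. If the graph grows, binary labels suffice, even when almost all of them are annotated.

**Corollary 12** *Assume LWE, and fix $J\ge2$ and $\epsilon\in(0,1)$. Consider $N$ binary parts divided into $J$ equal blocks, with all pairs as factors and with masks that omit one block. No learner running in time polynomial in $d,2^N,1/\gamma$ and the bit length uses only $\mathrm{poly}(d)\,2^{N/(4J)}$ examples.*

The proof is in the appendix. In contrast, $O(dN)$ examples suffice either without the time limit or with full annotation.

## 5. Efficient learners

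### 5.1. Learning without a margin

The algorithm proceeds from the leaves of a tree decomposition to its root. At each node it learns to fill in the labels below a separator, and it uses this rule to extend the annotations at the parent. Constraints that vary a few labels while fixing the others were used with full supervision by Sontag et al. (2010) and Samdani and Roth (2012).

**Theorem 13** *Suppose that a scheme covers every bag of a rooted tree decomposition with $L$ levels. Then it has a learner which outputs a linear predictor and uses $\tilde O((d\log k)^L/\epsilon)$ examples. Its running time is polynomial in $d,k,1/\epsilon$ and the bit length of the features.*

PROOF: For a node $i$, let $W_i$ be the union of the bags in its subtree. Let $A_i$ be the intersection of $X_i$ with the bag of its parent, with $A_i=\emptyset$ at the root, and put $C_i=W_i\setminus A_i$. Parts of $C_i$ occur only in bags of the subtree. Hence every factor meeting $C_i$ is contained in $W_i$. Also, $W_i$ is the disjoint union of $X_i$ and the sets $C_j$ of the children $j$ of $i$, and $A_j\subseteq X_i$ for these children.

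Let $f^i_w$ be the sum of the terms of $f_w$ whose factors meet $C_i$. Say that $w$ *completes* $(x,y)$ at $i$ if $y_{C_i}$ is the unique maximizer of $t\mapsto f^i_w(x,(y_{A_i},t))$ over $\mathcal Y^{C_i}$. Let $E^i_w$ be the event that it does not. Lemma 1 applies to these events. The vector $w^*$ completes almost every $(x,y)$ at every node, because changing labels in $C_i$ affects only the terms of $f^i_{w^*}$.

*Sample sizes.* Let the tree have $T$ nodes, with the root at level one. Put

$$\delta=\frac1{9T},\qquad\epsilon_1=\epsilon,\qquad m_l=m(\epsilon_l,\delta),\qquad\epsilon_{l+1}=\frac{\delta}{m_l}.$$

For each node $i$ at level $l$, draw a separate batch of $\lceil|\mathcal S|m_l/\delta\rceil$ examples. Keep the first $m_l$ whose masks contain $X_i$. The pairs $(x,y)$ underlying the kept examples are i.i.d. from $p$. Since $m_{l+1}=O(d\log k\cdot m_l\log(2m_l))$, the total number of examples is as claimed.

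*Algorithm.* Process children before parents. In each example kept at node $i$, fill in the labels on $C_j$, for every child $j$, by maximizing $f^j_{w_j}(x,(y_{A_j},\cdot))$. Together with the annotated labels on $X_i$, this gives a labelling $\tilde y$ of $W_i$. Find $w_i$ satisfying

$$f^i_{w_i}(x,\tilde y)\ge f^i_{w_i}(x,(\tilde y_{A_i},t))+1\qquad\text{for all kept examples and all }t\ne\tilde y_{C_i}.\tag{7}$$

Stop with failure if a batch is short or if (7) is infeasible. Otherwise output $h_{w_{\rm root}}$. Each system (7) is a linear program with at most $m_lk^N$ constraints, whose coefficients are sums and differences of input features. This gives the time bound.

*Correctness.* For a node $i$ at level $l$, consider three bad events.

1. Fewer than $m_l$ masks in its batch contain $X_i$. By Markov's inequality for the waiting time, this has probability at most $\delta$.
2. Some $w$ completes at $i$ all $m_l$ true pairs underlying the kept examples, yet $\mathbb P(E^i_w)>\epsilon_l$. By Lemma 1, this has probability at most $\delta$.
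3. The node is not the root, $w_i$ exists and satisfies $\mathbb P(E^i_{w_i})\le\epsilon_l$, yet a pair kept at the parent lies in $E^i_{w_i}$. The vector $w_i$ is determined by the batches in the subtree of $i$, so this has probability at most $m_{l-1}\epsilon_l=\delta$.

With probability at least $1-3T\delta=2/3$, no bad event occurs. We then show by induction from the leaves that $\mathbb P(E^i_{w_i})\le\epsilon_l$ at every node.

If this holds for the children of $i$, then all labels filled in at $i$ are correct, because the third event occurs at none of the children. A large multiple of $w^*$ therefore satisfies (7). Any solution of (7) completes all the kept pairs, and the absence of the second event gives the claim for $i$.

At the root we have $C_i=\mathcal V$ and $f^i_w=f_w$. Thus $\mathrm{err}(h_{w_{\rm root}})\le\epsilon$. ■

### 5.2. Learning with a margin

**Proposition 14** *A scheme covering every factor has an efficient learner using $O(1/(\gamma^2\epsilon))$ examples.*

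PROOF: Let $\pi_F\ge1/|\mathcal S|$ be the fraction of masks containing $F$. Start with $w_0=0$. Given $w_i$ and a fresh example, compute $\hat y=h_{w_i}(x)$ and set

$$w_{i+1}=w_i+g,\qquad g=\sum_{F\in\mathcal F:\,F\subseteq S}\frac{\Psi_F(x,y_F)-\Psi_F(x,\hat y_F)}{\pi_F}.$$

If $\hat y=y$, then $g=0$. Otherwise $\|g\|\le C$, where $C=2|\mathcal F||\mathcal S|$, and averaging over the mask gives $\mathbb E_S\langle w^*,g\rangle\ge\gamma$ and $\mathbb E_S\langle w_i,g\rangle\le0$. With $\mu=\sum_{i<m}\mathbb E\,\mathrm{err}(h_{w_i})$, we get

$$\gamma\mu\le\mathbb E\langle w^*,w_m\rangle\le\big(\mathbb E\|w_m\|^2\big)^{1/2}\le C\sqrt\mu.$$

A uniformly chosen iterate among $w_0,\dots,w_{m-1}$ thus has expected error at most $C^2/(\gamma^2m)$. By Markov's inequality, $m=\lceil3C^2/(\gamma^2\epsilon)\rceil$ suffices. ■

## 6. Conclusions

For every fixed factor graph we have determined, under LWE, how many labels per example an efficient learner of linear predictors needs. One label is enough statistically. The size of the largest factor is the threshold for learning in polynomial time with a margin. Treewidth plus one is the threshold for doing so from $\mathrm{poly}(d,\log k)$ examples, as is possible under full supervision. The lower bounds are worst-case over the features, and they hold for every surrogate loss and optimization method.

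The thresholds are exact, but we do not claim that the exponents $L$ and $\eta$ are optimal. Theorem 7(b) also leaves open whether, for $\omega\le r\le\mathrm{tw}(G)$, the margin can be avoided with a sample of size polynomial in $k$ rather than in $\log k$. Finally, among schemes other than $\mathcal S_r$, we have not classified margin-free learning for those that neither cover the bags of a tree decomposition nor admit an escaping bramble.

## Appendix A. Proofs

**Proof of Lemma 1.** Any $H\ge d$ linear forms on $\mathbb R^d$ have at most $(8\mathrm eH/d)^d$ sign patterns in $\{-,0,+\}^H$ (Goldberg and Jerrum, 1995). If $z\ge d$ points are shattered by the sets $E_w$, then

$$2^z\le(8\mathrm ezk^{2N}/d)^d,$$

so $z=O(Nd\log k)$. For a family of VC dimension $z$, a sample of size $O((z\log(2/\epsilon)+\log(2/\delta))/\epsilon)$ meets all members of probability greater than $\epsilon$, with probability at least $1-\delta$ (Blumer et al., 1989). ■

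**Proof of Corollary 12.** Keep $\xi,e,b,u,\sigma,c$ from Section 4.1. Let $l=\lceil\log_2q_J\rceil$ and $N=2Jl$. Read block $j$ of a binary labelling $t$ as two $l$-bit integers $\sigma_j(t)$ and $\sigma'_j(t)$. The true labelling encodes $\sigma_j$ and $q_j-1-\sigma_j$ in block $j$. Define

$$\lambda(t)=\sum_jQ_j\sigma_j(t)-cQ,\qquad D(t)=\sum_j\big(\sigma_j(t)+\sigma'_j(t)-q_j+1\big)^2.$$

If $D(t)=0$, then $0\le\sigma_j(t)<q_j$, and $\sigma_j(t)$ determines $\sigma'_j(t)$. Hence (P1) holds. Both $\lambda$ and $\lambda^2+D$ are polynomials of degree at most two in the bits, with coefficients bounded by $\mathrm{poly}(n)$. The vector $\Phi$ of Lemma 8 therefore decomposes over pairs of parts, and (5) gives a margin of $1/\mathrm{poly}(n)$ after scaling.

A mask omitting block $j$ requires only the shares $\sigma_i$ with $i\ne j$. We can thus run the distinguisher of Theorem 7(b), reading the predicted value of $\sigma_2$ from the second block. Its running time is polynomial because $2^N=O(P^{2J})$.

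Suppose that the learner uses at most $d^\nu2^{N/(4J)}$ examples. Since $2^{N/(4J)}=O(P^{1/2})$, this is at most $n^{\nu+1}P^{3/4}$ for large $n$. With $\kappa=4\nu+16$, estimate (6) and both bounds on the acceptance probability hold as before, contradicting Assumption 5. ■
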